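\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Open Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\srank}{srank}
\DeclareMathOperator{\err}{err}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ang{\langle}{\rangle}

\begin{document}
\title{Approximate Symmetric Tensor Rank in $L_r$-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Erg\"ur, Rebollo Bueno and Valettas showed that a real symmetric $d$-tensor $f$ in $n$ variables is $\varepsilon$-close, in the $L_r$-norm on the sphere, to a tensor of rank at most $\norm f_{\HS}^2/\varepsilon^2$. For fixed $d$ we multiply this bound by $O(\min\{r,n\}/n)$, which is optimal for every $r$. As $\varepsilon$ passes explicit thresholds, the factor improves to its $\ell$-th power, for $\ell$ up to $\lceil d/2\rceil$. For fixed $r$, each of these powers and thresholds has the optimal order. We also find the order of the worst-case approximation error on the nuclear norm ball for all $r$, and the order of the approximate rank of a Gaussian tensor.
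\end{abstract}
\maketitle

\section{Introduction}

Writing a symmetric tensor as a short sum of rank-one tensors is a basic task in algebraic complexity, in the method of moments, and in the study of shallow networks with polynomial activation. The cost of such a representation is measured as follows.

\begin{definition}[Symmetric Tensor Rank]
For a symmetric $d$-tensor $f$ on $\R^n$, $\srank(f)$ is the least number of terms in a representation $f=\sum_i c_iv_i^{\otimes d}$ with $c_i\in\R$ and $v_i\in S^{n-1}$. In particular $\srank(0)=0$.
\end{definition}

For fixed $d$, a typical tensor has rank of order $n^{d-1}$. Far fewer terms may suffice when an error is allowed, which motivates the following notion from \cite{ERV}.

\begin{definition}[Approximate Symmetric Tensor Rank]
Let $\norm\cdot_r$ be the $L_r$-norm for the uniform probability measure on $S^{n-1}$, applied to the function $f(x)=\ang{f,x^{\otimes d}}$. For $\varepsilon>0$, put
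\[
\srank_{r,\varepsilon}(f):=\min\{\srank(g):\norm{f-g}_r\le\varepsilon\}.
\]
\end{definition}

Erg\"ur, Rebollo Bueno and Valettas \cite[Theorem 3.1]{ERV} proved that
\begin{equation}\label{old}
\srank_{r,\varepsilon}(f)\le\frac{\norm f_{\HS}^2}{\varepsilon^2},\qquad 2\le r\le\infty,
\end{equation}
where $\norm\cdot_{\HS}$ is the Hilbert--Schmidt norm. They asked for sharp estimates when $r<\infty$, and for the approximate rank of a Gaussian tensor \cite[Open Problems 3.10 and 3.11]{ERV}.

Our main result, Theorem \ref{main}, states that with $\rho=\min\{r,n\}$,
\[
\srank_{r,\varepsilon}(f)\le C_d\Big(\frac\rho n\Big)^{\ell}\,\frac{\norm f_{\HS}^2}{\varepsilon^2}.
\]
This holds for every $\varepsilon>0$ when $\ell=1$. For $2\le\ell\le\lceil d/2\rceil$ it holds once $\varepsilon\ge C_d\,\rho\,n^{(\ell-2-d)/2}\norm f_{\HS}$. By Theorem \ref{lowerHS}, the factor $\rho/n$ is optimal for every $r$, and all the exponents and thresholds are optimal for fixed $r$.

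We obtain matching upper and lower bounds for the worst-case error, at every rank up to a constant fraction of the generic rank, in two settings. One is that of harmonic tensors, the $L_2$-ball and the nuclear norm ball, for all $d$ and uniformly in $r$ (Theorems \ref{energy} and \ref{lowerL2}). The other is the Hilbert--Schmidt ball, for $d\le4$ and fixed $r$ (Corollary \ref{stairs}). For the Hilbert--Schmidt ball with $d\ge5$, our bounds match only outside certain explicit intervals of ranks. Theorem \ref{gauss} answers the question on Gaussian tensors, except at one critical value of $\varepsilon$.

Section \ref{concepts} collects notation and tools. Sections \ref{sec:energy} and \ref{sec:mult} contain the upper bounds, and Section \ref{sec:lower} the lower bounds. Random tensors are treated in Section \ref{sec:random}.

\section{Mathematical Concepts}\label{concepts}

Throughout, $n\ge2$, $r\in[2,\infty]$ and $\rho:=\min\{r,n\}$. The constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$, $\asymp$, depend only on $d$. We allow $d=1$ in Sections \ref{concepts} and \ref{sec:energy}, whose results will be used in all degrees up to $d$. Afterwards $d\ge2$.

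\subsection{Basic Terminology and Norms}
Let $P_{n,d}$ be the space of symmetric $d$-tensors on $\R^n$, identified with forms of degree $d$. We write $|x|$ for the Euclidean norm, $\sigma$ for the uniform probability measure on $S^{n-1}$, and $q_v:=v^{\otimes d}$. The Hilbert--Schmidt inner product is the entrywise one, so $\ang{f,q_v}_{\HS}=f(v)$. The nuclear norm $\norm f_*$ is the minimum of $\sum_i|c_i|$ over all representations $f=\sum_ic_iq_{v_i}$ with $v_i\in S^{n-1}$. For real $m>0$ we set
\[
\err_r(f,m):=\inf\{\norm{f-g}_r: g\in P_{n,d},\ \srank(g)\le m\}.
\]

For $1\le k\le d$, the polarization identity
\[
\prod_{i=1}^k\ang{u_i,x}=\frac1{2^kk!}\sum_{\xi\in\{\pm1\}^k}\xi_1\cdots\xi_k\,\ang[\Big]{\sum_i\xi_iu_i,x}^k
\]
shows that the product on the left has rank $\lesssim1$ and nuclear norm $\lesssim\prod_i|u_i|$. It also gives, for $p\in P_{n,k}$,
\begin{equation}\label{polar}
|\ang{p,u_1\otimes\dots\otimes u_k}|\lesssim\norm p_\infty\prod_i|u_i|.
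\end{equation}
Expanding into products of linear forms, we get
\begin{equation}\label{ranks}
\srank(p)\lesssim n^{k-1},\quad \srank(|x|^{2j})\lesssim n^j,\quad \srank(pp')\lesssim\srank(p)\srank(p'),
\end{equation}
whenever all the forms involved have degrees between $1$ and $d$.

\subsection{Harmonic Decomposition}
Let $\mathcal H_k\subset P_{n,k}$ be the space of harmonic forms; its dimension is $\asymp n^k$. We use the following facts from \cite[Chapter 5]{ABR}. Every $f\in P_{n,d}$ has a unique decomposition
\[
f=\sum_{0\le j\le d/2}f_j,\qquad f_j=|x|^{2j}h_j,\quad h_j\in\mathcal H_{d-2j}.
\]
This decomposition is orthogonal in $L_2(\sigma)$, and for $h\in\mathcal H_k$,
\begin{equation}\label{harm}
\norm h_2^2=\frac{k!}{n(n+2)\cdots(n+2k-2)}\norm h_{\HS}^2\asymp n^{-k}\norm h_{\HS}^2 .
\end{equation}

\begin{lemma}\label{components}
The harmonic decomposition is also orthogonal for the Hilbert--Schmidt inner product, and $\norm{f_j}_{\HS}^2\asymp n^j\norm{h_j}_{\HS}^2$. There are numbers $\lambda_j\asymp n^{j-d}$ such that
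\[
\ang{f,g}_{L_2}=\sum_j\lambda_j\ang{f_j,g_j}_{\HS},\qquad f,g\in P_{n,d}.
\]
Moreover, $\norm{f_j}_\infty\lesssim\norm f_\infty$.
\end{lemma}

\begin{proof}
Equip each $P_{n,k}$ with $k!\ang{\cdot,\cdot}_{\HS}$. Then multiplication by $|x|^2$ is adjoint to the Laplacian $\Delta$. For $h\in\mathcal H_k$ with $k=d-2j$ we have
\[
\Delta(|x|^{2i}h)=2i(n+2k+2i-2)|x|^{2i-2}h,
\]
and hence
\[
d!\,\norm{|x|^{2j}h}_{\HS}^2=k!\,\norm h_{\HS}^2\prod_{i=1}^j2i(n+2k+2i-2).
\]
The self-adjoint operator $L=|x|^2\Delta/n$ acts on the $j$-th summand as the scalar $\mu_j=2j(n+2d-2j-2)/n\lesssim1$. Consecutive eigenvalues differ by at least $2$, so the summands are orthogonal. Together with \eqref{harm}, this proves all claims but the last.

The Laplacian is a sum of $n$ second derivatives, so \eqref{polar} gives $\norm{Lf}_\infty\lesssim\norm f_\infty$. The last claim follows because the projection onto the $j$-th summand is $\prod_{i\ne j}(L-\mu_i)/(\mu_j-\mu_i)$.
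\end{proof}

\subsection{Partition Norms and Gaussian Moments}
For a symmetric $k$-tensor $p$ and $1\le s\le k$, define
\[
\norm p_{(s)}:=\max\ang{p,A_1\otimes\dots\otimes A_s}.
\]
The maximum is over all tensors $A_i$ of Hilbert--Schmidt norm one whose orders $k_i\ge1$ add up to $k$. We have
\begin{equation}\label{partition}
\norm p_{(s)}\lesssim\min\big\{\norm p_{\HS},\ n^{(k-s)/2}\norm p_\infty\big\}.
\end{equation}
The first bound is the Cauchy--Schwarz inequality. For the second, write $A_i=\sum_\alpha e_{\alpha_1}\otimes\dots\otimes e_{\alpha_{k_i-1}}\otimes a_\alpha$, note that $\sum_\alpha|a_\alpha|\le n^{(k_i-1)/2}$, and apply \eqref{polar}.

We need Lata\l a's estimate for Gaussian chaos \cite{Lat}, in the form proved by Adamczak and Wolff \cite[Theorem 1.3]{AW}.

\begin{theorem}[Lata\l a; Adamczak--Wolff]\label{AW}
Let $F$ be a polynomial of degree at most $d$ in any number of variables, and let $G$ be a standard Gaussian vector. For $2\le q<\infty$,
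\[
\big(\E|F(G)-\E F(G)|^q\big)^{1/q}\asymp\max_{1\le s\le i\le d}q^{s/2}\norm{\E D^iF(G)}_{(s)},
\]
where $D^iF$ is the tensor of partial derivatives of order $i$.
\end{theorem}

\begin{lemma}\label{moments}
Let $f\in P_{n,d}$. Then $\norm f_r\asymp\norm f_\rho$, and:
\begin{enumerate}
\item[(a)] $\norm f_r^2\gtrsim n^{-d}\max_{s}\rho^s\norm f_{(s)}^2$, and the two sides are comparable if $f$ is harmonic;
\item[(b)] $\norm f_r^2\gtrsim\rho\norm{f_j}_2^2$ for $j<d/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Barvinok's inequality \cite{Bar} states that $\norm f_\infty\le\binom{qd+n-1}{qd}^{1/(2q)}\norm f_{2q}$ for positive integers $q$. Taking $q=\lfloor n/2\rfloor$ gives $\norm f_\infty\lesssim\norm f_n$, and so $\norm f_r\asymp\norm f_\rho$. For $2\le q\le n$ we have $(\E|G|^{dq})^{1/q}\asymp n^{d/2}$. Polar coordinates therefore give
\[
\norm f_q\asymp n^{-d/2}\big(\E|f(G)|^q\big)^{1/q}.
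\]
Now (a) follows from Theorem \ref{AW}. Indeed, $D^df=d!f$, and centering at most doubles an $L_q$-norm. If $f$ is harmonic, then its derivatives of orders $0,\dots,d-1$ are harmonic forms of positive degree, and have mean zero.

For (b), let $p=\sum_{j<d/2}f_j$. On the sphere $p=f-\int f\,d\sigma$, so $\norm p_\rho\le2\norm f_\rho$ and $\E p(G)=0$. Comparing Theorem \ref{AW} for $q=\rho$ and for $q=2$ gives $\norm p_\rho\gtrsim\sqrt\rho\,\norm p_2\ge\sqrt\rho\,\norm{f_j}_2$.
\end{proof}

\section{Approximate Rank Estimates via Energy Increment in $L_2$}\label{sec:energy}

The estimates of this section are governed by the function
\[
\Psi_d(m):=\max_{1\le s\le d}\ \rho^s\min\Big\{1,\frac{n^{d-s}}m\Big\}.
\]

\begin{theorem}\label{energy}
For all $f\in P_{n,d}$, $r\in[2,\infty]$ and $m>0$,
\[
\err_r(f,m)^2\lesssim\Psi_d(m)\norm f_2^2
\qquad\text{and}\qquad
\err_r(f,m)^2\lesssim\frac{\Psi_d(m)}{n^d\,m}\norm f_*^2 .
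\]
\end{theorem}

Both estimates are sharp, by Theorem \ref{lowerL2}. Since $\rho^s$ increases with $s$ and $\rho^sn^{d-s}$ does not,
\begin{equation}\label{psi}
\Psi_d(m)\le\frac{\rho n^{d-1}}m,\qquad \Psi_d(m)\le\rho^{s-1}+\frac{\rho^sn^{d-s}}m\quad\text{for every integer }s\ge1.
\end{equation}
The first estimate of the theorem is realized by the following procedure. Its output does not depend on $r$.

\medskip
\noindent\textbf{Algorithm 1} (Energy Increment in $L_2$)\textbf{.}
\begin{enumerate}
\item The input is $f\in P_{n,d}$ with $\norm f_2=1$, and $m>0$. Set $p=f$, and write $w_v=q_v/\norm{q_v}_2$.
\item While some $v\in S^{n-1}$ satisfies $|\ang{p,w_v}_{L_2}|>m^{-1/2}$, replace $p$ by $p-\ang{p,w_v}_{L_2}w_v$.
\item Output $f-p$.
\end{enumerate}
Step (2) requires optimization on the sphere, and we make no claim about its running time.

\subsection{Analysis of the residual}

\begin{proof}[Proof of Theorem \ref{energy}]
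Assume $\norm f_2=1$ and run Algorithm 1. Every iteration lowers $\norm p_2^2$ by more than $1/m$, so the output has rank at most $m$. Let $p=\sum_jp_j$, with $p_j=|x|^{2j}h_j$, be the final residual. Since $\norm{q_v}_2\asymp n^{-d/2}$, Lemma \ref{components} and the stopping rule give
\[
\Big|\sum_j\lambda_jp_j(v)\Big|=|\ang{p,q_v}_{L_2}|\lesssim n^{-d/2}m^{-1/2},\qquad v\in S^{n-1}.
\]
Apply the last claim of Lemma \ref{components} to $\sum_j\lambda_jp_j$, and use \eqref{harm} together with $\norm p_2\le1$. With $k=d-2j$, this yields
\[
\norm{h_j}_\infty^2\lesssim n^k/m,\qquad\norm{h_j}_{\HS}^2\lesssim n^k.
\]
If $k\ge1$, then Lemma \ref{moments}(a) in degree $k$ and \eqref{partition} give
\[
\norm{h_j}_r^2\lesssim\max_{1\le s\le k}\rho^s\min\{1,n^{k-s}/m\}\le\Psi_d(m).
\]
If $k=0$, then $h_j^2\lesssim\min\{1,1/m\}\le\Psi_d(m)$. Summing over $j$ proves the first estimate.

Now assume $\norm f_*=1$. Then $f$ is the mean of a random tensor of the form $\pm q_v$. For $m\ge2$, the average of $\lfloor m/2\rfloor$ independent copies has mean squared $L_2$-error at most $\norm{q_v}_2^2/\lfloor m/2\rfloor$. Hence some $g$ of rank at most $m/2$ satisfies $\norm{f-g}_2^2\lesssim n^{-d}/m$. For $m<2$, the choice $g=0$ has the same property. Apply the first estimate to $f-g$ with rank $m/2$, and use $\Psi_d(m/2)\le2\Psi_d(m)$.
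\end{proof}

\subsection{Comparison with earlier results}
Greedy approximation of tensors goes back to \cite{FKKV}; see also \cite{LS,Sch}. Run in the Hilbert--Schmidt inner product, it gives \eqref{old}. We run it in $L_2(\sigma)$, and keep track of both the Euclidean and the uniform size of each harmonic component of the residual. The sampling step is Maurey's empirical method \cite{Pis}, which is also used in \cite{ERV}. Performing two approximations in succession is a standard device \cite{Tem}.

The nuclear norm bound \cite[Theorem 4.1]{ERV}, applied to the rescaled norm $\norm\cdot_r/\norm{q_v}_r$ with the type-2 estimate of that paper, gives $\err_r(f,m)^2\lesssim\rho^{d+1}\norm f_*^2/(n^dm)$. Theorem \ref{energy} replaces $\rho^{d+1}$ by $\Psi_d(m)$, which decreases from $\rho^d$ to $\rho$ as $m$ goes from $1$ to $n^{d-1}$. For $r=\infty$ we get
\[
\srank_{\infty,\varepsilon}(f)\lesssim\norm f_*/\varepsilon,
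\]
in place of the bound $8d^2\norm f_*^2/\varepsilon^2$ of \cite[Theorem 4.7]{ERV}. This endpoint can also be deduced by combining Corollary 5.2 and Theorem 3.1 of \cite{ERV}.

\section{Approximate Rank Estimate via Sparse Multipliers}\label{sec:mult}

We come to the main result.

\begin{theorem}\label{main}
For every $d\ge2$ there is $C=C(d)$ with the following property. Let $f\in P_{n,d}$, $r\in[2,\infty]$ and $\rho=\min\{r,n\}$. Then for every $\varepsilon>0$,
\[
\srank_{r,\varepsilon}(f)\le C\,\frac\rho n\cdot\frac{\norm f_{\HS}^2}{\varepsilon^2}.
\]
If $\ell$ is an integer with $2\le\ell\le\lceil d/2\rceil$, and $\varepsilon\ge C\rho\,n^{(\ell-2-d)/2}\norm f_{\HS}$, then
\[
\srank_{r,\varepsilon}(f)\le C\Big(\frac\rho n\Big)^\ell\frac{\norm f_{\HS}^2}{\varepsilon^2}.
\]
\end{theorem}

The components $|x|^{2j}h_j$ with large $j$ can have much larger $L_2$-norm than the harmonic component, so Theorem \ref{energy} should not be applied to them directly. On the sphere, however, they agree with forms of lower degree, which are cheaper to approximate. Returning to degree $d$ through multiplication by $|x|^{2j}$ would cost a factor $n^j$ in the rank. We use cheaper multipliers, whose accuracy is adapted to the size of the term they multiply.

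\subsection{Low-rank substitutes for $|x|^{2j}$}

\begin{lemma}[Sparse Multiplier]\label{multiplier}
Let $1\le j\le d/2$ and $t\ge\rho^j$. There is $Q\in P_{n,2j}$ with $\srank(Q)\le2t$ and $\norm{Q-1}_{2\rho}^2\lesssim\rho^j/t$.
\end{lemma}

\begin{proof}
Let $T=\lceil t\rceil$, let $Z_1,\dots,Z_T$ be independent standard Gaussian vectors in $\R^n$, and put
\[
Q(x)=\frac1{(2j-1)!!\,T}\sum_{a=1}^T\ang{Z_a,x}^{2j}.
\]
Fix $x\in S^{n-1}$. The variables $\ang{Z_a,x}$ are independent standard Gaussians, and $\E Q(x)=1$. We apply Theorem \ref{AW} to $F(\xi)=\sum_{a\le T}\xi_a^{2j}$. Its expected derivative of order $i$ is a bounded multiple of $\sum_ae_a^{\otimes i}$. The norm $\norm\cdot_{(s)}$ of this diagonal tensor is $\sqrt T$ for $s=1$, and at most $1$ for $s\ge2$ by Cauchy--Schwarz. Thus
\[
\big(\E|Q(x)-1|^{2\rho}\big)^{1/(2\rho)}\lesssim\sqrt{\rho/T}+\rho^j/T\lesssim\sqrt{\rho^j/t}.
\]
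Integrating the $2\rho$-th power over $x$ shows that some realization of $Q$ is as required.
\end{proof}

\subsection{Approximation of the harmonic components}
In this subsection $\kappa:=\rho/n\le1$.

\begin{lemma}\label{onecomp}
Let $f=|x|^{2j}h$, where $h\in\mathcal H_k$, $k=d-2j$ and $\norm f_{\HS}\le1$. Let $m>0$.
\begin{enumerate}
\item[(a)] If $k\ge1$, then $\err_r(f,m)^2\lesssim\rho^sn^{j-d}+\kappa^{j+s}/m$ for every integer $1\le s\le d$.
\item[(b)] If $k\ge1$, then $\err_r(f,m)^2\lesssim\kappa^{j+1}/m$.
\item[(c)] If $k=0$, then $\err_r(f,m)^2\lesssim\kappa^{d/2}/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescaling $m$ by a constant changes the right-hand sides only by constant factors, so it suffices to find approximants of rank $\lesssim m$. By Lemma \ref{moments} we may measure the error in $L_\rho$. By Lemma \ref{components}, $\norm h_2^2\lesssim n^{j-d}$.

In (c), $h$ is a constant with $h^2\lesssim n^{-j}$. If $m<\rho^j$, approximate $f$ by $0$. Otherwise use $hQ$, with $Q$ from Lemma \ref{multiplier} for $t=m$. For $j=0$, parts (a) and (b) follow from Theorem \ref{energy} and \eqref{psi}. From now on $j,k\ge1$.

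\smallskip
\noindent\emph{Step 1: Proof of (a).} Put $t_i=n^j\kappa^i$ for $0\le i\le j$, so that $n^j=t_0\ge\dots\ge t_j=\rho^j$. Apply Theorem \ref{energy} to $h$ in degree $k$, with exponent $2\rho$, and use \eqref{psi} with $s+1$ in place of $s$. We obtain $u_i\in P_{n,k}$ with $\srank(u_i)\le m/t_i$ and
\begin{equation}\label{ui}
\norm{h-u_i}_{2\rho}^2\lesssim n^{j-d}\Big(\rho^s+\frac{\rho^{s+1}n^{k-s-1}t_i}m\Big)=\rho^sn^{j-d}+\frac{\kappa^{s+1+i}}m.
\end{equation}
For $1\le i\le j$, let $Q_i$ be given by Lemma \ref{multiplier} for $t=t_i$. Then
\begin{equation}\label{incr}
\norm{u_i-u_{i-1}}_{2\rho}^2\lesssim\rho^sn^{j-d}+\frac{\kappa^{s+i}}m,\qquad\norm{Q_i-1}_{2\rho}^2\lesssim\kappa^{j-i}.
\end{equation}
With $a=j$, define
\begin{equation}\label{telescope}
g=|x|^{2j}u_0+\sum_{i=1}^aQ_i\,(u_i-u_{i-1})\in P_{n,d}.
\end{equation}
Since $\srank(u_i-u_{i-1})\le2m/t_i$, each term has rank $\lesssim m$ by \eqref{ranks}. On the sphere,
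\begin{equation}\label{error}
f-g=(h-u_a)-\sum_{i=1}^a(Q_i-1)(u_i-u_{i-1}).
\end{equation}
H\"older's inequality, \eqref{ui} and \eqref{incr} give $\norm{f-g}_\rho^2\lesssim\rho^sn^{j-d}+\kappa^{j+s}/m$.

\smallskip
\noindent\emph{Step 2: Proof of (b).} Take $s=1$ and $t=m/n^{k-1}$, and observe that
\begin{equation}\label{balance}
\rho n^{j-d}\cdot\frac{\rho^j}t=\frac{\kappa^{j+1}}m.
\end{equation}
If $t\le\rho^j$, then (b) follows from (a) and \eqref{balance}. If $t\ge n^j$, then $f$ itself has rank $\lesssim n^jn^{k-1}\le m$.

In the remaining case, choose $1\le a\le j$ with $t_a\le t<t_{a-1}$. Keep $u_i$ and $Q_i$ for $i<a$, set $u_a=h$, and let $Q_a$ be the multiplier for the parameter $t$. Define $g$ by \eqref{telescope}. Its last term has rank $\lesssim tn^{k-1}=m$, because $h-u_{a-1}\in P_{n,k}$. The bounds \eqref{incr} still hold for $1\le i\le a$, and in addition $\norm{Q_i-1}_{2\rho}^2\lesssim\rho^j/t$ for these $i$. The first term of \eqref{error} is now zero. Hence
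\[
\norm{f-g}_\rho^2\lesssim\sum_{i=1}^a\Big(\rho n^{j-d}\cdot\frac{\rho^j}t+\frac{\kappa^{1+i}}m\cdot\kappa^{j-i}\Big)\lesssim\frac{\kappa^{j+1}}m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume $\norm f_{\HS}=1$, so that $\norm{f_j}_{\HS}\le1$ for all $j$. Let $1\le\ell\le\lceil d/2\rceil$. Divide the rank $m$ equally among the components, and apply Lemma \ref{onecomp} to each of them.

For $j\le\ell-2$ use (a) with $s=\ell-j\ge2$, noting that $\rho^{\ell-j}n^{j-d}\le\rho^2n^{\ell-2-d}$. For $\ell-1\le j<d/2$ use (b). For $j=d/2$ use (c); in this case $d$ is even and $\ell\le d/2$. Altogether,
\[
\err_r(f,m)^2\le C_0\Big(\rho^2n^{\ell-2-d}+\frac{\kappa^\ell}m\Big),
\]
where the first term is absent if $\ell=1$. Choose $m=3C_0\kappa^\ell/\varepsilon^2$. If $\ell=1$, or if $\varepsilon^2\ge3C_0\rho^2n^{\ell-2-d}$, then $\err_r(f,m)<\varepsilon$. Thus $\srank_{r,\varepsilon}(f)\le m$.
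\end{proof}

\subsection{Comparison with earlier results}
We know of no earlier improvement of \eqref{old} by a power of the dimension for general $d$. For fixed $d$, Theorem \ref{main} gains an unbounded factor whenever $r=o(n)$, and Theorem \ref{lowerHS} shows that no such gain is possible when $r\gtrsim n$. For fixed $r$ the gain ranges from $n$ to $n^{\lceil d/2\rceil}$. The bound \eqref{old} retains one advantage: its constant is independent of $d$.

The random form in Lemma \ref{multiplier} is the one used to embed Euclidean space in $\ell_{2j}^T$ \cite{FLM}. We need it to be close to $1$ only in $L_{2\rho}$, which is why few terms suffice. The telescoping sum \eqref{telescope} follows the idea of multilevel Monte Carlo methods \cite{Gil}.

\section{Lower Bounds via the Moment Method}\label{sec:lower}

In this section $c=c(d)>0$ is a sufficiently small constant. First, one tensor shows that both parts of Theorem \ref{energy} are sharp, for all $r$ at once.

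\begin{theorem}\label{lowerL2}
For $1\le m\le cn^{d-1}$ there is a nonzero $f\in\mathcal H_d$ such that, for every $r\in[2,\infty]$,
\[
\err_r(f,m)^2\gtrsim\Psi_d(m)\norm f_2^2\gtrsim\frac{\Psi_d(m)}{n^d\,m}\norm f_*^2.
\]
\end{theorem}

For the Hilbert--Schmidt ball, write $E_r(m):=\sup\{\err_r(f,m):\norm f_{\HS}\le1\}$.

\begin{theorem}\label{lowerHS}
Let $r\in[2,\infty]$.
\begin{enumerate}
\item[(a)] If $0\le j<d/2$ and $0<m\le cn^{d-2j-1}$, then $E_r(m)^2\gtrsim\rho\,n^{j-d}$.
\item[(b)] If $1\le m\le cn^{d-1}$, then $E_r(m)^2\gtrsim n^{-\lceil d/2\rceil}/m$.
\end{enumerate}
\end{theorem}

To compare this with Theorem \ref{main}, take $j=\ell-1$ in (a). We get a tensor with $\norm f_{\HS}=1$ and a tolerance $\varepsilon\asymp\sqrt\rho\,n^{(\ell-1-d)/2}$ for which
\[
\srank_{r,\varepsilon}(f)>cn^{d-2\ell+1}\asymp\frac\rho{n^\ell}\cdot\frac1{\varepsilon^2}.
\]
For $\ell=1$, this shows that the factor $\rho/n$ is optimal for every $r$. For fixed $r<\infty$ and large $n$, this $\varepsilon$ lies in the range allowed for the exponent $\ell$, so the factor $n^{-\ell}$ is optimal in that range. It is also within a constant factor, depending on $r$ and $d$, of the threshold for the exponent $\ell+1$. Hence the order of that threshold cannot be lowered.

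\begin{corollary}\label{stairs}
Let $2\le r<\infty$ and $1\le m\le cn^{d-1}$, and put
\[
\Theta(m):=\max_{0\le j\le d/2}\ n^{j-d}\min\Big\{1,\frac{n^{\max\{d-2j-1,\,0\}}}m\Big\}.
\]
Then $E_r(m)^2\lesssim r^d\,\Theta(m)$. Conversely, $E_r(m)^2\gtrsim\Theta(m)$ unless $cn^{k-1}<m<n^k$ for some $k\equiv d\pmod 2$ with $3\le k\le d-2$. In particular, for $d\le4$ and fixed $r$, the quantity $E_r(m)^2$ has order $n^{-\lceil d/2\rceil}/m+n^{-d}$ in the whole range.
\end{corollary}

A restriction of the form $m\lesssim n^{d-1}$ is necessary in these statements, since by \eqref{ranks} the error vanishes for $m\ge Cn^{d-1}$.

\subsection{Distance from the image of a polynomial map}

\begin{lemma}\label{width}
Let $H$ be an $N$-dimensional Euclidean space, let $M\ge1$, and let $\phi:\R^M\to H$ be a nonzero polynomial map of degree at most $D$. Put
\[
W(y):=\sup_{\phi(\theta)\ne0}\frac{|\ang{y,\phi(\theta)}|}{|\phi(\theta)|}.
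\]
A standard Gaussian vector $G$ in $H$ satisfies $\E W(G)^{2M}\le(2e(D+1)M)^M$. If $N\ge8(D+1)M$, there is $y\ne0$ with $|y-\phi(\theta)|\ge|y|/2$ for all $\theta$.
\end{lemma}

\begin{proof}
The map $\theta\mapsto\phi(\theta)^{\otimes M}$ has degree at most $DM$. The span $S$ of its image therefore satisfies
\[
\dim S\le\binom{DM+M}M\le(e(D+1))^M.
\]
Let $(A_b)$ be an orthonormal basis of $S$; each $A_b$ is a symmetric tensor. Let $Z=(G+iG')/\sqrt2$, where $G'$ is an independent copy of $G$, and extend the inner product bilinearly. For $u=\phi(\theta)/|\phi(\theta)|$, the tensor $u^{\otimes M}$ is a unit vector of $S$. So
\[
2^{-M}|\ang{G,u}|^{2M}\le|\ang{Z^{\otimes M},u^{\otimes M}}|^2\le\sum_b|\ang{Z^{\otimes M},A_b}|^2.
\]
The identity $\E Z^\alpha\overline{Z^\beta}=\alpha!\,\delta_{\alpha\beta}$ shows that each term on the right has mean $M!\le M^M$. This proves the moment bound.

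If $N\ge8(D+1)M$, Jensen's inequality gives $\E W(G)^2<\frac34N=\frac34\E|G|^2$. Hence $W(y)^2<\frac34|y|^2$ for some $y$. It remains to note that $|y-\phi(\theta)|^2\ge|y|^2-W(y)^2$.
\end{proof}

\subsection{Construction of extremal tensors}

\begin{proof}[Proof of Theorem \ref{lowerL2}]
Put $b=\lfloor n/d\rfloor$ and $K=8d(d+1)m$. For small $c$, the assumption on $m$ forces $b\asymp n$ and $1<K\le b^{d-1}$. Choose $i$ with $b^i<K\le b^{i+1}$, and set
\[
(n_1,\dots,n_{d-1})=(1,\dots,1,\lceil K/b^i\rceil,\underbrace{b,\dots,b}_{i}),\qquad n_d=b.
\]
Then $K\le n_1\cdots n_{d-1}\le2K$. For $1\le s\le d$, either $n_1\cdots n_{s-1}=1$ or $n_s=\dots=n_d=b$. Hence
\begin{equation}\label{format}
n_1\cdots n_{s-1}\lesssim\max\{1,m/n^{d-s}\}.
\end{equation}

Consider the sums of at most $m$ decomposable tensors in $\R^{n_1}\otimes\dots\otimes\R^{n_d}$. They form the image of a polynomial map of degree $d$ in $M\le mdb$ variables. The ambient dimension is at least $Kb\ge8(d+1)M$. By Lemma \ref{width}, some tensor $Y$ with $\norm Y_{\HS}=1$ has distance at least $1/2$ from all these sums.

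Choose disjoint sets $I_1,\dots,I_d\subset\{1,\dots,n\}$ of sizes $n_1,\dots,n_d$. Index $Y$ by the box $B=I_1\times\dots\times I_d$, and let
\[
f(x)=\sum_{\alpha\in B}Y_\alpha\,x_{\alpha_1}\cdots x_{\alpha_d}.
\]
This form is multilinear, hence harmonic. As a symmetric tensor it equals $Y/d!$ on $B$, and $\norm f_{\HS}^2=1/d!$. Thus $\norm f_2^2\asymp n^{-d}$. Grouping terms by $(\alpha_1,\dots,\alpha_{d-1})$ writes $f$ as a sum of at most $2K$ products of linear forms, and Cauchy--Schwarz gives $\norm f_*^2\lesssim K\lesssim m$. This proves the second inequality.

If $\srank(g)\le m$, then the restriction of $g$ to $B$ is a sum of at most $m$ decomposable tensors. So the restriction of $f-g$ to $B$ has norm at least $1/(2\,d!)$. Split this restriction into slices by fixing the first $s-1$ indices. Test $f-g$ against $e_{\alpha_1}\otimes\dots\otimes e_{\alpha_{s-1}}\otimes A$, where $A$ is the slice of largest norm, normalized. By \eqref{format},
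\[
\norm{f-g}_{(s)}^2\gtrsim\frac1{n_1\cdots n_{s-1}}\gtrsim\min\{1,n^{d-s}/m\}.
\]
Lemma \ref{moments}(a) now gives $\norm{f-g}_r^2\gtrsim n^{-d}\Psi_d(m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lowerHS}]
(a) Let $k=d-2j$, and let $H=|x|^{2j}\mathcal H_k$ with the Hilbert--Schmidt norm. We claim that some unit vector $f\in H$ satisfies $\norm{f-g_j}_{\HS}\ge1/2$ for all $g$ of rank at most $m$. This is trivial if $m<1$. Otherwise apply Lemma \ref{width} to
\begin{equation}\label{param}
(c_a,v_a)_{a\le m}\longmapsto\Big(\sum_{a\le m}c_av_a^{\otimes d}\Big)_j,\qquad c_a\in\R,\ v_a\in\R^n.
\end{equation}
This map has degree $d+1$ and at most $m(n+1)\le2cn^k$ variables, while $\dim H\asymp n^k$. The claim follows for small $c$. Lemmas \ref{moments}(b) and \ref{components} then give $\norm{f-g}_r^2\gtrsim\rho\lambda_j\asymp\rho n^{j-d}$.

(b) Let $J=\lfloor d/2\rfloor$. Take $f=|x|^{2J}$ if $d$ is even, and $f=|x|^{2J}x_1$ if $d$ is odd. Then $f=f_J$ and $A:=\norm f_{\HS}^2\asymp n^J$. For $m>A/16$ the assertion follows from (a) with $j=0$, so assume $m\le A/16$.

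Let $\srank(g)\le m$. The number $\ang{f,g}_{\HS}$ is the trace of the matrix $(g_{\alpha\beta})$ for even $d$, and of $(g_{\alpha\beta1})$ for odd $d$, where $\alpha,\beta\in\{1,\dots,n\}^J$. This matrix has rank at most $m$, so $|\ang{f,g}_{\HS}|\le\sqrt m\,\norm g_{\HS}$.

If $\ang{f,g}_{\HS}\le A/2$, then $\norm{f-g_J}_{\HS}^2\ge A/4$, and so $\norm{f-g}_2^2\gtrsim n^{J-d}A$. Otherwise
\[
\norm{f-g}_{\HS}\ge\frac A{2\sqrt m}-\sqrt A\ge\frac A{4\sqrt m},
\]
and Lemma \ref{components} gives $\norm{f-g}_2^2\gtrsim n^{-d}A^2/m$. In both cases $\norm{f-g}_r^2\gtrsim n^{J-d}A/m$, as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{stairs}]
Let $\theta_j$ be the $j$-th term in the maximum defining $\Theta(m)$, and let $k=d-2j$. For $\norm f_{\HS}\le1$, Theorem \ref{energy} gives $\err_r(f_j,m)^2\lesssim r^dn^{j-d}$. Together with parts (b) and (c) of Lemma \ref{onecomp}, this yields $\err_r(f_j,m)^2\lesssim r^d\theta_j$ for all $m>0$. Dividing the rank among the components proves the upper bound.

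For the lower bound we prove $E_r(m)^2\gtrsim\theta_j$ by induction on $j$. If $m\le cn^{k-1}$, which includes the case $j=0$, use Theorem \ref{lowerHS}(a). If $k\le2$, then $\theta_j\le n^{-\lceil d/2\rceil}/m$, and Theorem \ref{lowerHS}(b) applies. In the remaining case the hypothesis gives $m\ge n^k$, and then $\theta_j\le\theta_{j-1}$.
\end{proof}

\subsection{Comparison with earlier results and open problems}
Lower bounds by counting parameters go back to Warren \cite{War}, and were used for ridge functions by Maiorov \cite{Mai}. Zhang and Kileel \cite{ZK} bound covering numbers of polynomial images, and deduce that Gaussian tensors are far from tensors of low rank. Their entropy bound contains a logarithm of the ambient dimension, which Lemma \ref{width} avoids. The proof of that lemma is a version of the moment method of \cite{Bar,Har}; see \cite{DM} for its recent use on random tensors. An error curve with plateaus indexed by harmonic degree, like $\Theta$, appears in \cite{GMMM} for networks with fixed random directions. In our setting the directions are free.

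In the intervals excluded by Corollary \ref{stairs}, our bounds on $E_r(m)^2$ for fixed $r$ differ by a factor that can be of order $n$. The first unresolved case is the following.

\begin{problem}
Let $d=5$ and $n^2\le m\le n^3$. Is $E_2(m)^2\asymp n^{-2}/m$?
\end{problem}

We also leave open the optimal dependence on $r$ in Theorem \ref{main} for $\ell\ge2$.

\section{An application to random tensors}\label{sec:random}

For $2\le r<\infty$, let $\gamma_r$ be the $L_r$-norm of a standard Gaussian variable. At $\varepsilon=\gamma_r$, the approximate rank of a Gaussian tensor drops from the order of the generic rank to zero.

\begin{theorem}\label{gauss}
Fix $d\ge2$, $r\in[2,\infty)$ and $\varepsilon>0$. Let $f$ be a standard Gaussian vector in $(P_{n,d},\ang{\cdot,\cdot}_{\HS})$. With probability tending to one as $n\to\infty$:
\begin{itemize}
\item if $\varepsilon>\gamma_r$, then $\srank_{r,\varepsilon}(f)=0$;
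\item if $\varepsilon<\gamma_r$, then $c\,\gamma_r^{-4}(\gamma_r-\varepsilon)^2\,n^{d-1}\le\srank_{r,\varepsilon}(f)\le Cn^{d-1}$.
\end{itemize}
\end{theorem}

\begin{proof}
In this proof the constants in $O(\cdot)$ may depend on $r$ and $d$. For $x,y\in S^{n-1}$, the values $f(x)$ and $f(y)$ are standard Gaussians with correlation $\ang{x,y}^d$. Suppose that $F:\R\to\R$ is square integrable for the Gaussian measure, and orthogonal to all polynomials of degree less than $q$. Its Hermite expansion gives
\begin{equation}\label{mehler}
|\E F(f(x))F(f(y))|\le|\ang{x,y}|^{dq}\,\E F(f(x))^2.
\end{equation}
We also use $\iint|\ang{x,y}|^a\,d\sigma\,d\sigma=O(n^{-a/2})$ for fixed $a>0$.

Taking $F(t)=|t|^r-\gamma_r^r$ and $q=1$, we see that $\norm f_r^r$ has mean $\gamma_r^r$ and variance $O(n^{-d/2})$. So $\norm f_r\to\gamma_r$ in probability, which proves the first assertion. The upper bound in the second is \eqref{ranks}. For the lower bound we test against $\psi(f)$, where $\psi(t)=|t|^{r-2}t$.

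Write $\psi(t)=\gamma_r^rt+R(t)$. The function $R$ is odd and orthogonal to $t$, so \eqref{mehler} holds for $R$ with $q=3$. Let $\Pi$ be the orthogonal projection of $L_2(\sigma)$ onto $P_{n,d}$. Its kernel $\mathcal K$ satisfies $\iint\mathcal K^2=\dim P_{n,d}\le n^d$. By Cauchy--Schwarz,
\[
\E\norm{\Pi R(f)}_2^2=\iint\mathcal K(x,y)\,\E[R(f(x))R(f(y))]\,d\sigma\,d\sigma=O(n^{d/2}n^{-3d/2}).
\]
Moreover,
\[
\E\norm{f-f_0}_2^2=\sum_{j\ge1}\lambda_j\dim\mathcal H_{d-2j}=O(1/n).
\]
Hence $\norm{\Pi\psi(f)-\gamma_r^rf_0}_2\to0$ in probability.

Fix $\delta>0$, and put $m=\lfloor\delta n^{d-1}\rfloor$ and $M=m(n+1)$. The component $f_0$ is a standard Gaussian vector in $\mathcal H_d$. Apply Lemma \ref{width} to the map \eqref{param} with $j=0$. By Markov's inequality, $W(f_0)^2\le2e^2(d+2)M$ with probability at least $1-e^{-M}$. On this event, every $g$ of rank at most $m$ satisfies
\[
|\ang{f_0,g}_{L_2}|\le\lambda_0W(f_0)\norm{g_0}_{\HS}\le\sqrt{\lambda_0}\,W(f_0)\norm g_2\le C_1\sqrt\delta\,\norm g_2,
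\]
with $C_1=C_1(d)$. So, with probability tending to one,
\[
|\ang{\psi(f),g}_{L_2}|\le\big(C_1\gamma_r^r\sqrt\delta+o(1)\big)\norm g_2\qquad\text{whenever }\srank(g)\le m,
\]
and also $\norm f_r=\gamma_r+o(1)$.

Suppose that one of these $g$ satisfies $\norm{f-g}_r\le\varepsilon<\gamma_r$. Then $\norm g_2\le\norm f_r+\varepsilon\le2\gamma_r$ for large $n$, and H\"older's inequality gives
\[
\varepsilon\norm f_r^{r-1}\ge\ang{\psi(f),f-g}_{L_2}\ge\norm f_r^r-2C_1\gamma_r^{r+1}\sqrt\delta-o(1).
\]
Thus $\varepsilon\ge\gamma_r-2C_1\gamma_r^2\sqrt\delta-o(1)$. This fails for large $n$ if $\sqrt\delta=(\gamma_r-\varepsilon)/(4C_1\gamma_r^2)$. For this choice of $\delta$ we conclude that $\srank_{r,\varepsilon}(f)>\delta n^{d-1}$.
\end{proof}

\end{document}
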